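\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oz}{\bar z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\begin{center}
{\bf\Large A First-Order Proof of Superlinear Convergence for\\[0.5ex]
Generalized Newton Algorithms under Tilt Stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mordukhovich and Sarabi introduced two Newton-type algorithms, based on coderivatives and on graphical derivatives. They proved that both are well-defined and superlinearly convergent near a tilt-stable minimizer of a continuously prox-regular function with semismooth$^*$ subdifferential. We give a short proof of this theorem that treats both algorithms and includes the ${\cal C}^{1,1}$ case. The error after a Newton step is exactly a linearization error of the argminimum mapping that defines tilt stability, and one application of the mean value inequality along a ray bounds this error. The proof needs only the definitions and textbook first-order rules for Lipschitzian functions. It uses no generalized Jacobians, no characterization of tilt stability, and no prior result on Moreau envelopes.\\[1ex]
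{\bf Key words.} Generalized Newton method, tilt stability, semismooth$^*$ mappings, prox-regularity, Moreau envelope, superlinear convergence.\\[1ex]
{\bf Mathematics Subject Classification.} 49J52, 49J53, 49M15, 90C31.}

\section{Introduction}\label{intro}

Newton's method for minimizing a ${\cal C}^2$-smooth function converges superlinearly near a minimizer with positive-definite Hessian. The semismooth Newton method of Kummer \cite{ku} and of Qi and Sun \cite{qs} carries this behavior over to a large class of ${\cal C}^{1,1}$ functions, i.e., functions with locally Lipschitzian gradients. Mordukhovich and Sarabi \cite{ms} went further and considered the problem
\begin{equation}\label{prob}
\mbox{minimize }\;\ph(x)\;\mbox{ over }\;x\in\R^n
\end{equation}
for a continuously prox-regular function $\ph\colon\R^n\to(-\infty,\infty]$, which may encode constraints. Their two algorithms replace the Hessian by the {\em coderivative} or by the {\em graphical derivative} of $\nabla f$. Here $f$ is the Moreau envelope $e_r\ph$, or $\ph$ itself if $\ph$ is of class ${\cal C}^{1,1}$. The main result of \cite{ms} is Theorem~6.2 there, with Theorems~4.3 and 5.4 as its ${\cal C}^{1,1}$ versions. It states that both algorithms are well-defined and converge superlinearly near a local minimizer $\ox$ that is {\em tilt-stable} in the sense of Poliquin and Rockafellar \cite{pr98}, provided that $\partial\ph$ is {\em semismooth$^*$} at $(\ox,0)$ in the sense of Gfrerer and Outrata \cite{go}.

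The proof in \cite{ms} has three parts. First, the error after a step is bounded by a linearization error of $\nabla f$, with a separate argument for each algorithm. Second, that linearization error is shown to be small by means of generalized Jacobians and the symmetry of limiting Hessians. Third, tilt stability and semismoothness$^*$ are transferred from $\ph$ to $e_r\ph$. Khanh, Mordukhovich and Phat \cite{kmp} later justified the coderivative algorithm under metric regularity, again by transferring the hypotheses to the envelope; see also \cite{kmp2,m24}. Another route, indicated in \cite[Remark~4.4]{ms} and developed for related algorithms by Chen, Sun and Zhang \cite{csz}, is to recognize the iterations as those of a semismooth Newton method.

The proof given here works with the {\em argminimum mapping} $M$ from the definition of tilt stability. This mapping is Lipschitzian by assumption, and the local inverse of $\nabla e_r\ph$ is $M+rI$. Consequently, if $x$ is the current iterate and $v=\nabla f(x)$, then the sets of possible next iterates of the two algorithms are exactly
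\begin{equation}\label{S}
S^*(v):=M(v)-D^*M(v)(v)\quad\mbox{and}\quad S(v):=M(v)+DM(v)(-v).
\end{equation}
The parameter $r$ has canceled, and both sets are linear predictions of $M(0)=\ox$ made at $v$. So nothing has to be transferred to the envelope, and no estimate is needed to pass from a linearization error to a step error. It remains to show that these predictions are accurate up to $o(\|v\|)$. For $S$ this follows from the mean value inequality along the ray through $v$. The same estimate handles $S^*$, because $M$ is the gradient of a function $h$ and $S^*$ is described by subgradients of the defect in {\em Euler's identity} for $h$.

Several ingredients are known. Inversion preserves semismoothness \cite{gow,msz} and semismoothness$^*$ \cite{go}, \cite[Proposition~2.5]{ms}, and the Lipschitzian inverse is already used in \cite{ms} to prove solvability of the subproblems. The closest antecedent of our viewpoint is \cite[Theorem~4.1 and Proposition~4.3]{go}, where a Newton step built from a limiting Jacobian of the inverse is estimated directly from semismoothness$^*$. The interpretation of $M$ as the gradient of a conjugate function is standard in the theory of tilt stability \cite{dl,mn,pr98}, and links between semismoothness and radial behavior appear in \cite{jou}. What we believe to be new is the reduction of the whole theorem to \eqref{S}, together with the treatment of $S^*$ through Euler's identity.

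Section~\ref{prel} lists the definitions and the first-order facts that we quote. Section~\ref{est} estimates the sets \eqref{S}, and Section~\ref{inv} computes the inverse of $\nabla f$. Section~\ref{alg} states the algorithms, proves the theorem, and compares the proof with the earlier ones.

We write $\B$ for the closed unit ball, $\B_s(x):=x+s\B$, and $\B_s:=\B_s(0)$. Results of \cite{go,ms} are numbered as in the arXiv versions.

\section{Definitions and First-Order Preliminaries}\label{prel}

We use the standard constructions of \cite{m18,rw}. For a set $\Omega$ and $z\in\Omega$, the {\em tangent cone} $T_\Omega(z)$ consists of the limits of $(z_k-z)/t_k$ with $z_k\in\Omega$ and $t_k\downarrow0$. Its polar is the {\em regular normal cone} $\widehat N_\Omega(z)$. The {\em limiting normal cone} $N_\Omega(z)$ consists of the limits of $z_k^*\in\widehat N_\Omega(z_k)$ with $z_k\to z$ in $\Omega$. The {\em subdifferential} $\partial\ph(x)$ is the set of $v$ such that $(v,-1)\in N_{\epi\ph}(x,\ph(x))$. The {\em graphical derivative} and the {\em coderivative} of a single-valued mapping $g$ are
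\begin{align*}
Dg(x)(w)&:=\big\{q\;\big|\;(w,q)\in T_{\gph g}(x,g(x))\big\},\\
D^*g(x)(w)&:=\big\{q\;\big|\;(q,-w)\in N_{\gph g}(x,g(x))\big\}.
\end{align*}
If $g$ is Lipschitzian around $x$, the definition shows that $Dg(x)(w)$ is the set of cluster points of $(g(x+\tau w)-g(x))/\tau$ as $\tau\downarrow0$.

The next proposition contains all the results that our proof quotes. Its four parts are, in order, \cite[Theorem~9.13]{rw}, \cite[Proposition~1.107(ii)]{m06}, \cite[Corollary~4.14(ii)]{m18}, and \cite[Theorem~1.32]{m18}.

\begin{Proposition}[\bf first-order rules for Lipschitzian functions]\label{rules}
Let $O\subset\R^n$ be open and convex, let $\theta\colon O\to\R$ and $g\colon O\to\R^n$ be Lipschitzian with constant $\ell$, and let $x,x'\in O$. Then:

{\bf(i)} $\partial\theta(x)$ is a nonempty compact subset of $\ell\B$.

{\bf(ii)} $\partial(\theta+\psi)(x)=\partial\theta(x)+\nabla\psi(x)$ if $\psi$ is strictly differentiable at $x$.

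{\bf(iii)} $\theta(x')-\theta(x)\le\la q,x'-x\ra$ for some $c\in[x,x']$ and some $q\in\partial\theta(c)$.

{\bf(iv)} $D^*g(x)(w)=\partial\la w,g\ra(x)$ for all $w\in\R^n$.
\end{Proposition}

We turn to the hypotheses of the theorem. Let $\ph\colon\R^n\to(-\infty,\infty]$ be finite at $\ox$. The point $\ox$ is a {\em tilt-stable local minimizer} of $\ph$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping
\begin{equation}\label{tilt}
M(v):=\argmin\big\{\ph(w)-\la v,w\ra\;\big|\;w\in\B_\gamma(\ox)\big\}
\end{equation}
is single-valued and Lipschitzian with constant $\kappa$ around $v=0$, and $M(0)=\ox$.

The function $\ph$ is {\em prox-regular} at $\ox$ for $0\in\partial\ph(\ox)$ if it is locally lower semicontinuous there and, for some $\sigma\ge0$ and $\alpha>0$,
\[
\ph(u')\ge\ph(u)+\la v,u'-u\ra-\tfrac\sigma2\|u'-u\|^2
\]
whenever $u'\in\B_\alpha(\ox)$, $(u,v)\in(\gph\partial\ph)\cap\B_\alpha(\ox,0)$, and $\ph(u)\le\ph(\ox)+\alpha$. It is {\em continuously prox-regular} if, in addition, $\ph(u)\to\ph(\ox)$ as $(u,v)\to(\ox,0)$ in $\gph\partial\ph$. The restriction on $\ph(u)$ is then automatic near $(\ox,0)$, and adding two such inequalities gives
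\begin{equation}\label{hypo}
\la v-v',u-u'\ra\ge-\sigma\|u-u'\|^2\;\mbox{ for all }\;(u,v),(u',v')\in\gph\partial\ph\;\mbox{ near }\;(\ox,0).
\end{equation}
This is the only consequence of continuous prox-regularity that we use. It obviously holds when $\ph$ is of class ${\cal C}^{1,1}$ around $\ox$.

The {\em Moreau envelope} of $\ph$ with parameter $r>0$ is
\[
e_r\ph(x):=\inf_{w\in\R^n}\Big\{\ph(w)+\frac1{2r}\|w-x\|^2\Big\}.
\]
Whenever envelopes are used, we adopt the standing assumption of \cite[Section~6]{ms} that, for some $\rho\ge0$,
\begin{equation}\label{minor}
\ph(w)\ge\ph(\ox)-\tfrac\rho2\|w-\ox\|^2\;\mbox{ for all }\;w\in\R^n.
\end{equation}
At a local minimizer this can always be arranged by setting $\ph=\infty$ outside a small ball.

Finally, a set-valued mapping with graph $\Omega$ is {\em semismooth$^*$} at $\oz\in\Omega$ if $\la z^*,w\ra=0$ whenever $t_k\downarrow0$, $w_k\to w$, and $z_k^*\to z^*$ with $z_k^*\in\widehat N_\Omega(\oz+t_kw_k)$. We use this definition in the form given in \cite[Proposition~3.2]{go}: for each $\ve>0$,
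\begin{equation}\label{ss}
|\la z^*,z-\oz\ra|\le\ve\|z^*\|\,\|z-\oz\|\;\mbox{ for all }\;z\in\Omega\;\mbox{ near }\;\oz\;\mbox{ and all }\;z^*\in N_\Omega(z).
\end{equation}
Indeed, if \eqref{ss} failed for regular normals $z_k^*$ at points $z_k\to\oz$, then normalizing $z_k^*$ and $z_k-\oz$ and taking convergent subsequences would contradict the definition. The inequality extends to limiting normals by passing to the limit.

\section{Basic Estimates for Lipschitzian Gradients}\label{est}

This section contains the only estimate in the paper that uses semismoothness$^*$. If $h$ were positively homogeneous of degree two, its gradient $M$ would satisfy $M(tv)=tM(v)$ and Euler's identity $\la v,M(v)\ra=2h(v)$. The proof shows that $S$ measures the failure of the first relation and $S^*$ measures the failure of the second.

\begin{Proposition}[\bf linearization errors of semismooth$^*$ gradients]\label{lin}
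Let $M=\nabla h$ be Lipschitzian with constant $\kappa$ around the origin, with $M(0)=0$, and let $M$ be semismooth$^*$ at $(0,0)$. Then for every $\ve>0$ there is $\eta>0$ such that, whenever $\|v\|<\eta$, the sets $S(v)$ and $S^*(v)$ from \eqref{S} are nonempty compact subsets of $\ve\|v\|\B$.
\end{Proposition}

\begin{proof}
Let $y$ be near the origin, $\|a\|=1$, and $q\in\partial\la a,M\ra(y)$. By Proposition~\ref{rules}(i),(iv), we have $\|q\|\le\kappa$ and $(q,-a)\in N_{\gph M}(y,M(y))$. Since $\|M(y)\|\le\kappa\|y\|$, inequality \eqref{ss} with $\ve/(1+\kappa^2)$ in place of $\ve$ gives $\eta>0$ such that $M$ has Lipschitz constant $\kappa$ on $\B_\eta$ and
\begin{equation}\label{scalar}
\la a,M(y)\ra-\la q,y\ra\le\ve\|y\|\;\mbox{ whenever }\;\|y\|<\eta,\;\;\|a\|=1,\;\;q\in\partial\la a,M\ra(y).
\end{equation}

\noindent{\em The set $S(v)$.} For $\|v\|<\eta$ and $0<t<1$ put
\[
R_t(v):=\frac{M(tv)-tM(v)}{1-t}=M(v)+\frac{M(v-(1-t)v)-M(v)}{1-t}.
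\]
Fix a unit vector $a$ and let $\theta:=\la a,M\ra$. Proposition~\ref{rules}(iii) provides $c\in[v,tv]$ and $q\in\partial\theta(c)$ with $\theta(tv)-\theta(v)\le-(1-t)\la q,v\ra$. Hence
\[
\la a,R_t(v)\ra\le\theta(v)-\la q,v\ra\le\theta(c)-\la q,c\ra+2\kappa\|v-c\|.
\]
Applying \eqref{scalar} at $y=c$ and recalling that $a$ is arbitrary, we obtain
\begin{equation}\label{radial}
\|R_t(v)\|\le\big(\ve+2\kappa(1-t)\big)\|v\|.
\end{equation}
Since $S(v)$ is the set of cluster points of $R_t(v)$ as $t\uparrow1$, this proves the assertion for $S(v)$.

\medskip\noindent{\em The set $S^*(v)$.} For $\|y\|<\eta$ define
\[
E(y):=\la y,M(y)\ra-2h(y)\quad\mbox{and}\quad E_t(y):=\frac{t\,h(y)-t^{-1}h(ty)}{1-t}.
\]
The numerator of $E_t(y)$ vanishes at $t=1$, and its derivative in $t$ there is $-E(y)$. Thus $E_t\to E$ pointwise as $t\uparrow1$. Moreover, $\nabla E_t=-R_t$. By \eqref{radial}, for each $s\in(0,\eta)$ the function $E_t$ is Lipschitzian on $\B_s$ with constant $(\ve+2\kappa(1-t))s$. Therefore $E$ is Lipschitzian on $\B_s$ with constant $\ve s$. Using Proposition~\ref{rules}(i) and letting $s\downarrow\|v\|$, we see that $\partial E(v)$ is a nonempty compact subset of $\ve\|v\|\B$.

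It remains to check that $S^*(v)=-\partial E(v)$. With $v$ fixed, write
\[
E(y)=\la v,M(y)\ra+\big[\la y-v,M(v)\ra-2h(y)\big]+\la y-v,M(y)-M(v)\ra.
\]
The bracket is a ${\cal C}^1$ function of $y$ with gradient $-M(v)$ at $y=v$. The last term has Lipschitz constant $2\kappa s$ on $\B_s(v)$ for small $s$, so it is strictly differentiable at $v$ with zero gradient. Proposition~\ref{rules}(ii),(iv) now gives $\partial E(v)=D^*M(v)(v)-M(v)=-S^*(v)$.
\end{proof}

The bounds just proved can also be deduced from the generalized Jacobian descriptions of semismoothness$^*$ in \cite[Proposition~3.7]{go} and \cite[Proposition~2.4]{ms}. That route needs Rademacher's theorem and, for $S^*$, the symmetry of limiting Hessians. Here the identity $\nabla E_t=-R_t$ takes the place of symmetry.

\section{Inverse Gradients under Tilt Stability}\label{inv}

We now express $\partial\ph$ and $\nabla e_r\ph$ through the mapping \eqref{tilt}. The formulas are known; see \cite[Theorem~1.3]{pr98}, \cite{pr96}, and \cite[Proposition~13.37]{rw}. Since $M$ is Lipschitzian by assumption, they can be checked directly, by local versions of the classical arguments of Minty \cite{minty} and Moreau \cite{moreau}.

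\begin{Proposition}[\bf inverses via the argminimum mapping]\label{inverse}
Let $\ox=0$ be a tilt-stable local minimizer of $\ph$ with $\ph(0)=0$, and let \eqref{hypo} hold. Then:

{\bf(i)} Around the origin, $M$ is the gradient of a function $h$.

{\bf(ii)} For $(u,v)$ near $(0,0)$, we have $v\in\partial\ph(u)$ if and only if $u=M(v)$.

{\bf(iii)} If \eqref{minor} holds, $r>0$, and $r\rho<1$, then $e_r\ph$ is of class ${\cal C}^{1,1}$ around the origin. For $(x,v)$ near $(0,0)$, we have $v=\nabla e_r\ph(x)$ if and only if $x=M(v)+rv$.
\end{Proposition}

\begin{proof}
We use the following observation twice. Suppose that a function $\psi$ and a continuous mapping $g$ satisfy $\psi(y')\ge\psi(y)+\la g(y),y'-y\ra$ for all $y,y'$ in a ball. Exchanging $y$ and $y'$ gives
\begin{equation}\label{support}
0\le\psi(y')-\psi(y)-\la g(y),y'-y\ra\le\la g(y')-g(y),y'-y\ra.
\end{equation}
Hence $\psi$ is continuous, $g$ is monotone, and $\nabla\psi=g$ in the interior of the ball.

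Choose $\nu>0$ so that $M$ is single-valued and Lipschitzian on $\B_\nu$, with values in the interior of $\B_\gamma$. For $v\in\B_\nu$ put
\[
h(v):=\max_{w\in\B_\gamma}\big\{\la v,w\ra-\ph(w)\big\}=\la v,M(v)\ra-\ph(M(v)).
\]
Then $h\ge0=h(0)$ and $h(v')\ge h(v)+\la M(v),v'-v\ra$. By \eqref{support}, $M$ is monotone and (i) holds.

\medskip\noindent{\bf Claim:} {\em Let $r>0$. For $\|x\|<r\nu/2$ the equation $M(v)+rv=x$ has a unique solution $v=g_r(x)$ in $\B_\nu$, and this solution attains the maximum in
\[
p_r(x):=\max_{v\in\B_\nu}\Big\{\la x,v\ra-h(v)-\frac r2\|v\|^2\Big\}.
\]
Moreover, $g_r$ is Lipschitzian, $g_r(0)=0$, and $\nabla p_r=g_r$.}

\smallskip
Comparing a maximizer $v$ with the origin gives $\frac r2\|v\|^2\le\la x,v\ra$, so $\|v\|<\nu$. Fermat's rule then yields $M(v)+rv=x$. If also $M(v')+rv'=x'$ with $v'\in\B_\nu$, the monotonicity of $M$ gives $r\|v-v'\|\le\|x-x'\|$. This proves uniqueness and Lipschitz continuity, and clearly $g_r(0)=0$. Finally, $p_r(x')\ge p_r(x)+\la g_r(x),x'-x\ra$, so $\nabla p_r=g_r$ by \eqref{support}. The claim is proved.

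\medskip
To prove (ii), note first that $v\in\partial\ph(M(v))$ for $v\in\B_\nu$, because $M(v)$ is a local minimizer of $\ph-\la v,\cdot\ra$. For the converse, fix $s>0$ with $s\sigma<1$ and take $(u,v)\in\gph\partial\ph$ near the origin. Put $v':=g_s(u+sv)$ and $u':=M(v')$. Then $(u',v')$ is also a point of $\gph\partial\ph$ near the origin, and $u-u'=-s(v-v')$. Thus \eqref{hypo} reads $(1-s\sigma)\|v-v'\|^2\le0$. It follows that $v=v'$ and $u=u'=M(v)$.

By the claim, (iii) follows once we show that $e_r\ph=p_r$ near the origin. Let $x$ be small and $v:=g_r(x)$. For $w\in\B_\gamma$ we have $\ph(w)\ge\la v,w\ra-h(v)$, and completing the square gives
\[
\ph(w)+\frac1{2r}\|w-x\|^2\ge p_r(x)+\frac1{2r}\|w-x+rv\|^2\ge p_r(x).
\]
Both inequalities are equalities at $w=M(v)=x-rv$. For $w\notin\B_\gamma$ and $2\|x\|\le(1-r\rho)\gamma$, condition \eqref{minor} gives
\[
\ph(w)+\frac1{2r}\|w-x\|^2\ge\frac{\|x\|^2}{2r}+\frac{\|w\|}{2r}\big((1-r\rho)\|w\|-2\|x\|\big)\ge\frac{\|x\|^2}{2r}.
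\]
The last number is the value of the left-hand side at $w=0$, so points outside $\B_\gamma$ do not lower the infimum. Hence $e_r\ph(x)=p_r(x)$.
\end{proof}

\section{Newton Algorithms for ${\cal C}^{1,1}$ and Prox-Regular Functions}\label{alg}

For a ${\cal C}^{1,1}$ function $f$, the sets of Newton directions introduced in \cite{ms} are
\begin{align*}
\Upsilon^*(x)&:=\big\{d\in\R^n\;\big|\;-\nabla f(x)\in(D^*\nabla f)(x)(-d)\big\},\\
\Upsilon(x)&:=\big\{d\in\R^n\;\big|\;-\nabla f(x)\in(D\nabla f)(x)(d)\big\}.
\end{align*}
They generate the following methods, which are Algorithms~4.1 and 5.1 of \cite{ms}.

\begin{Algorithm}[\bf coderivative-based method]\label{A1}
Given $x_0$, repeat for $k=0,1,\ldots$: stop if $\nabla f(x_k)=0$; otherwise take any $d_k\in\Upsilon^*(x_k)$ and put $x_{k+1}:=x_k-d_k$.
\end{Algorithm}

\begin{Algorithm}[\bf graphical derivative-based method]\label{A2}
Given $x_0$, repeat for $k=0,1,\ldots$: stop if $\nabla f(x_k)=0$; otherwise take any $d_k\in\Upsilon(x_k)$ and put $x_{k+1}:=x_k+d_k$.
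\end{Algorithm}

Case (a) of the theorem below is \cite[Theorem~6.2]{ms}, with an explicit range for $r$. Case (b) comprises Theorems~4.3 and 5.4 and Propositions~4.2 and 5.2 of \cite{ms}.

\begin{Theorem}[\bf solvability and superlinear convergence of both algorithms]\label{main}
Let $\ox$ be a tilt-stable local minimizer for problem \eqref{prob}, and let $\partial\ph$ be semismooth$^*$ at $(\ox,0)$. Consider either of the following cases:

{\bf(a)} $\ph$ is continuously prox-regular at $\ox$ for $0$ and satisfies \eqref{minor}, and $f:=e_r\ph$ with $r>0$ and $r\rho<1$.

{\bf(b)} $\ph$ is of class ${\cal C}^{1,1}$ around $\ox$, and $f:=\ph$.

\noindent Then $f$ is of class ${\cal C}^{1,1}$ around $\ox$, and there is $\delta>0$ such that $\Upsilon^*(x)$ and $\Upsilon(x)$ are nonempty and compact for all $x\in\B_\delta(\ox)$. For every $x_0\in\B_\delta(\ox)$, Algorithms~{\rm\ref{A1}} and {\rm\ref{A2}} are well-defined. Every sequence that they generate either terminates at $\ox$ or converges to $\ox$ with $\|x_{k+1}-\ox\|=o(\|x_k-\ox\|)$.
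\end{Theorem}

\begin{proof}
We may assume that $\ox=0$ and $\ph(0)=0$. Put $r:=0$ in case (b). In both cases \eqref{hypo} holds, so Proposition~\ref{inverse} applies. By its parts (i) and (ii), $M$ is a gradient, and its graph near the origin is that of $\partial\ph$ with the two coordinates exchanged. Thus $M$ is semismooth$^*$ at $(0,0)$ and satisfies the assumptions of Proposition~\ref{lin}. By Proposition~\ref{inverse}(iii) in case (a), and by Proposition~\ref{inverse}(ii) in case (b), the gradient $\nabla f$ is Lipschitzian around the origin, say with constant $\ell>0$, and
\begin{equation}\label{G}
v=\nabla f(x)\iff x=G(v):=M(v)+rv\qquad\mbox{for }\;(x,v)\;\mbox{ near }\;(0,0).
\end{equation}

Take $x$ near the origin and $v:=\nabla f(x)$, so that $\|v\|\le\ell\|x\|$. By \eqref{G} and the definitions,
\begin{align*}
d\in\Upsilon^*(x)&\iff(-v,d)\in N_{\gph\nabla f}(x,v)\iff d\in D^*G(v)(v)=D^*M(v)(v)+rv,\\
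d\in\Upsilon(x)&\iff(d,-v)\in T_{\gph\nabla f}(x,v)\iff d\in DG(v)(-v)=DM(v)(-v)-rv.
\end{align*}
The equality in the first line comes from Proposition~\ref{rules}(ii),(iv), and the one in the second line from the difference quotients. Since $x=M(v)+rv$, we conclude that
\begin{equation}\label{step}
x-\Upsilon^*(x)=S^*(v)\quad\mbox{and}\quad x+\Upsilon(x)=S(v).
\end{equation}
Given $\ve>0$, Proposition~\ref{lin} now shows that, for all sufficiently small $x$, both direction sets are nonempty and compact, and every possible next iterate $x^+$ satisfies
\begin{equation}\label{contr}
\|x^+\|\le\ve\|v\|\le\ve\ell\|x\|.
\end{equation}

The choice $\ve=1/(2\ell)$ gives a ball $\B_\delta$ in which every step is defined and at least halves the distance to the origin. The iterates therefore stay in $\B_\delta$. If an algorithm stops at $x_k$, then $x_k=G(0)=0$. Otherwise $x_k\to0$, and so for every $\ve>0$ estimate \eqref{contr} applies to $x=x_k$ for all large $k$. This is superlinear convergence.
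\end{proof}

\begin{Remark}[\bf comparison with earlier proofs]
The proof in \cite{ms} also uses first-order rules such as those in Proposition~\ref{rules}. In addition it relies on the following, none of which is used above:
\begin{itemize}
\item the two step estimates \cite[Theorems~3.1 and 3.2]{ms}, which are replaced by the identities \eqref{step};
\item three characterizations of tilt stability, namely \cite[Theorem~1.3]{pr98}, \cite[Theorem~3.2]{mn}, and \cite[Theorem~2.1]{chn};
\item Rademacher's theorem, the relation between coderivatives and generalized Jacobians, and the symmetry of limiting Hessians \cite[Theorem~13.52]{rw};
\item the regularity theorem for envelopes of prox-regular functions \cite[Proposition~13.37]{rw}, and the transfer of tilt stability and semismoothness$^*$ to the envelope.
\end{itemize}
A reduction to the semismooth Newton method avoids the first item. It still needs the last two, as well as the nonsingularity of all generalized Hessians. The proof in \cite{kmp} concerns the coderivative algorithm and rests on the theory of metric regularity, on the envelope theorem, and on a transfer of hypotheses. It also covers stationary points that are not minimizers, which lie outside both \cite{ms} and Theorem~\ref{main}.
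\end{Remark}

\begin{Remark}[\bf further consequences]
{\bf(i)} The admissible values of $r$ do not depend on the prox-regularity constant $\sigma$. If $\ox$ is a global minimizer, then \eqref{minor} holds with $\rho=0$ and every $r>0$ is allowed.

{\bf(ii)} Suppose that $\gph\partial\ph$ satisfies \eqref{ss} with $\ve$ replaced by a constant multiple of $\|z-\oz\|^\beta$, where $\beta>0$. Then there is $C>0$ such that \eqref{scalar} holds with $\ve=C\eta^\beta$ for every small $\eta$. Taking $\eta=2\|v\|$ in the proof of Proposition~\ref{lin} gives $\|x_{k+1}-\ox\|=O(\|x_k-\ox\|^{1+\beta})$ for both algorithms.

{\bf(iii)} The application to constrained optimization in \cite[Theorem~7.6]{ms} is obtained there by verifying the hypotheses of case (a) and identifying the iterates with those of Algorithm~\ref{A2}. Those verifications are independent of the convergence proof and are not repeated here.
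\end{Remark}

\end{document}
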